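# Federated Spectral Clustering via Minimax-Optimal Secure Similarity Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clustering needs the similarity of every pair of points, including pairs held by different clients. Qiao, Ding and Fan (2023) bounded the entrywise error of a privately reconstructed Gaussian kernel matrix. Their bound grows with the dimension and the radius of the data, and it contains an uncontrolled optimization residual. We determine the smallest error attainable in one round of locally private communication. The rate is exact up to a universal constant factor, jointly in the sample size, dimension, radius, privacy budget and failure probability. It is attained by a polynomial-time protocol that has pure differential privacy and works even for unbounded data. We also find the optimal error under the original data perturbation mechanism. Finally, we show that in a broad range of parameters, interaction and a trusted server can save at most a factor of three in the privacy budget.

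## 1 Introduction

In federated clustering, a server groups data that stay with their owners. Spectral clustering is hard to carry out in this way, because each entry of the similarity matrix depends on two records. The server must therefore reconstruct the matrix from messages that protect the individual records.

Qiao *et al.* [2023] proposed FedSC for this task. It factorizes the data in the feature space of a Gaussian kernel of bandwidth $r$. In its first private variant, the data $X\in\mathbb R^{m\times n}$ are replaced by $\tilde X=X+E$, where $E$ has independent $\mathcal N(0,\sigma^2)$ entries. The clients learn $\phi(\tilde X)\simeq\phi(Z)C$ with a dictionary $Z$ of $d$ columns, and the server forms $\hat K=C^T\mathcal K(Z,Z)C$. Their Theorem 3.1 states that, with probability at least $1-\beta$,

$$\|\hat K-K\|_\infty\le\frac{\sigma^2\xi^2+2\sqrt2\,\sigma\xi\theta}{r^2}+(\sqrt d\,\tau_C+1)\gamma,\qquad \xi^2\asymp m+\ln\frac n\beta. \tag{1}$$

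Here $K$ is the true kernel matrix, and $\theta$, $\tau_C$, $\gamma$ bound the column norms of $X$, $C$ and $\phi(Z)C-\phi(\tilde X)$. Their clustering guarantee and privacy-utility trade-off for this variant rest on (1). The later Nyström method of Qiao *et al.* [2025] has a noise term of the same form. Neither work gives a lower bound, and the convergence analysis of FedSC does not show that $\gamma$ is small.

This paper replaces (1) by the optimal trade-off. We make three contributions.

- We give a one-round, purely private protocol and prove that its error is optimal among one-round protocols up to a constant factor (Theorem 3.1). The bound has no residual term and yields a guarantee of exact clustering.
- We sharpen (1) under its own hypotheses and show that no estimator based on $\tilde X$ improves the new noise term (Theorem 3.3).
- We prove a lower bound for all differentially private algorithms, including interactive ones (Theorem 3.4).

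**Notations** The Euclidean norm is $\|\cdot\|$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry and $\|\cdot\|_{2,\infty}$ is the largest column norm. We write $\mathcal K(x,y)=\exp(-\|x-y\|^2/2r^2)$ and $K_{ij}=\mathcal K(x_i,x_j)$. The floor $\lfloor\cdot\rfloor$ and fractional part $\operatorname{frac}(\cdot)$ act coordinatewise, and $z_I$ is the restriction of $z$ to the coordinates in $I$. The vector $\mathbf e$ is a fixed unit vector. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only.

## 2 One-Round Federated Spectral Clustering

### 2.1 Similarity Reconstruction under a Privacy Constraint

The data satisfy $\|X\|_{2,\infty}\le\theta$, and we put $R=\theta/r$. Throughout,

$$n\ge2,\quad m\ge1,\quad 1\le R\le\infty,\quad \varepsilon>0,\quad 0\le\delta\le\tfrac14,\quad 0<\beta\le10^{-3},\quad t=\ln(n/\beta).$$

The case $R<1$ is treated after Theorem 3.1.

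An algorithm is *$(\alpha,\beta)$-accurate* if $\mathbb P(\|\hat K-K\|_\infty>\alpha)\le\beta$ for every admissible $X$. It is *$(\varepsilon,\delta)$-differentially private* if its output laws on any two inputs differing in one column satisfy $P(S)\le e^\varepsilon P'(S)+\delta$ for all events $S$.

**Definition 2.1** (One-round protocol). A public random seed is drawn independently of the data. Given the seed, the holder of each $x_i$ independently sends a message $M_i\sim Q_i(\cdot\mid x_i)$. The server computes $\hat K$ from the seed and the messages. The protocol is *$(\varepsilon,\delta)$-private* if, for every seed, index $i$, event $S$ and admissible $x,x'$,

$$Q_i(S\mid x)\le e^\varepsilon Q_i(S\mid x')+\delta .$$

This is the non-interactive local model. Such a protocol can be run however the records are divided among the clients, and the whole view of the server is $(\varepsilon,\delta)$-differentially private.

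The optimal error is expressed through

$$u=\Big(\frac{n}{\beta e^{\varepsilon}}\Big)^{1/m},\qquad v=\Big(\frac{n^3}{\beta^2e^{\varepsilon}}\Big)^{1/m},\qquad \omega=\min\Big\{1,\;Ru,\;v\sqrt{\ln(e+1/v)}\Big\},$$

$$\Psi(\varepsilon)=\omega\,\sqrt{\min\Big\{1,\frac{t}{\min\{m,\varepsilon\}}\Big\}}. \tag{2}$$

### 2.2 FedSC by Randomized Codes

Divide the data by $r$, so that $r=1$. Let $C_0=4\cdot10^4$. The protocol uses the first mode in the table whose condition holds.

| Mode | Condition | $\ell$ | $\rho$ | $T$ |
|---|---|---|---|---|
| coarse | $\omega>1/(4C_0)$ | $\lfloor\varepsilon/\ln3\rfloor$ | $0$ | not used |
| direct | $\omega=Ru$ | $0$ | $R$ | $\lfloor1/(C_0u)\rfloor$ |
| hashed | otherwise | $m$ | $2\sqrt{\ln(e+1/v)}$ | $\lfloor1/(C_0v)\rfloor$ |

In the last two modes, the quantization step is $h=\rho/(T\sqrt m)$.

For the hashed mode, let $b=\min\{m,\lceil t+\ln m\rceil\}$. Split the coordinates into $J=\lfloor m/b\rfloor$ blocks $I$ with $b\le|I|<2b$, and put $L_I=\lceil10n^2J2^{7|I|}/\beta\rceil$.

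**Stage I Federated Similarity Reconstruction**

Step ①: The server broadcasts the following independent variables: frequencies $w_1,\dots,w_\ell\sim\mathcal N(0,\frac12I_m)$, phases $\varphi_1,\dots,\varphi_\ell$ uniform on $[0,2\pi)$, a Haar orthogonal matrix $O$, and vectors $a,\zeta_1,\dots,\zeta_n$ uniform on $[0,1)^m$.

Step ②: For record $i$, the client sends independent signs $B_{il}\in\{\pm1\}$, $l\le\ell$, with means $\frac12\cos(\langle w_l,x_i\rangle+\varphi_l)$. In the coarse mode nothing else is sent.

Step ③: The client computes

$$q_i=\lfloor Ox_i/h+\zeta_i\rfloor=Tz_i+\bar q_i,\qquad z_i\in\mathbb Z^m,\quad \bar q_i\in\{0,\dots,T-1\}^m,$$

and forms one letter of a finite alphabet. In the direct mode, the letter consists of $\bar q_i$ and a $4m$-bit encoding of $z_i$ (see Appendix B). In the hashed mode, it consists of $\bar q_i$ and the values

$$H_{iI}=L_I^{-1}\big\lfloor L_I\operatorname{frac}\langle a_I,(z_i)_I\rangle\big\rfloor\quad\text{for all blocks } I .$$

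Step ④: With probability $\beta/(5n)$, the client replaces the letter by a uniformly random one. It then sends the letter.

Step ⑤: The server tries to find $z_i-z_j$ for each pair $i<j$. In the direct mode it reads the difference off the letters. In the hashed mode it searches, in each block, for a candidate $z\in\mathbb Z^I$ with

$$\|z\|_1\le5|I|,\qquad \operatorname{dist}\big(\langle a_I,z\rangle-H_{iI}+H_{jI},\,\mathbb Z\big)\le1/L_I. \tag{3}$$

If every block has a candidate, the server takes one from each block as its value of $z_i-z_j$. We call a pair *resolved* if the server obtains a value. For such a pair it computes $q_i-q_j$ and sets

$$\hat K_{ij}=\exp\Big(-\tfrac12\big(h^2\|q_i-q_j-\zeta_i+\zeta_j\|^2-mh^2/6\big)_+\Big). \tag{4}$$

For any other pair, it computes $G_{ij}=\frac8\ell\sum_lB_{il}B_{jl}$, with $G_{ij}=0$ if $\ell=0$. It clips $G_{ij}$ to $[0,e^{-\rho^2/4}]$ and takes the square as $\hat K_{ij}$. The matrix is completed symmetrically, with unit diagonal.

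**Stage II Spectral Clustering**

Step ⑥: For a threshold $\tau$, the server joins $i$ and $j$ when $\hat K_{ij}>\tau$. It runs spectral clustering on this graph and returns the labels to the clients.

## 3 Guarantees for Security-Enhanced FedSC

The proofs of the theorems are in the appendices.

### 3.1 FedSC with Randomized Codes

**Theorem 3.1** (Optimal error of similarity matrix reconstruction).

a. *The protocol of Section 2.2 is $(\varepsilon,0)$-private and $(\alpha,\beta)$-accurate with $\alpha\lesssim\Psi(\varepsilon)$. It uses $\operatorname{poly}(n,m,\varepsilon,1/\beta)$ operations on real numbers.*

b. *Every $(\varepsilon,\delta)$-private, $(\alpha,\beta)$-accurate one-round protocol has $\alpha\gtrsim\Psi(\varepsilon)$.*

No constants are lost in the exponents of (2), and allowing $\delta>0$ does not change the rate. When $m\ge t$, the rate simplifies to

$$\Psi(\varepsilon)\asymp\begin{cases}1,&\varepsilon\le t,\\ \sqrt{t/\varepsilon},&t\le\varepsilon\le m,\\ \sqrt{t/m}\;\min\{R,\sqrt{\varepsilon/m}\}\;e^{-\varepsilon/m},&\varepsilon\ge m.\end{cases}$$

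In low dimension, the powers of $n$ in $u$ and $v$ matter. One factor $n/\beta$ is the cost of randomizing $n$ messages without spoiling any of them. For unbounded data, a further factor $n^2/\beta$ is the cost of never mistaking a distant pair for a close one.

If $R<1$, rescale the data to the unit ball. The kernel becomes $e^{-R^2D/2}$, where $D\in[0,4]$ is the squared distance, and its derivative in $D$ has magnitude $\asymp R^2$. The optimal error is therefore $\asymp R^2$ times its value at $R=1$.

**Corollary 3.2** (Guarantee of correct clustering). *Let $\alpha$ be as in Theorem 3.1a and let $\Delta>\alpha$. Suppose that $K_{ij}\le\tau-\Delta$ for all points in different classes, and that each class is connected by pairs with $K_{ij}\ge\tau+\Delta$. Then Step ⑥ recovers the classes exactly with probability at least $1-\beta$.*

Indeed, when $\|\hat K-K\|_\infty<\Delta$, the connected components of the graph are the classes. Their indicators then span the null space of the Laplacian [von Luxburg, 2007, Proposition 2].

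### 3.2 FedSC with Perturbed Data

We now return to the mechanism behind (1). Rescaling its output removes the bias caused by the noise.

**Theorem 3.3** (Sharp error bound for perturbed data). *Let $\Phi=\sigma\sqrt t/r+\sigma^2\sqrt{mt}/r^2$.*

a. *Suppose that $\|\phi(Z)C-\phi(\tilde X)\|_{2,\infty}\le\gamma$. Put $\hat K_{ii}=1$ and $\hat K_{ij}=\min\{1,e^{m\sigma^2/r^2}(C^T\mathcal K(Z,Z)C)_{ij}\}$ for $i\ne j$. With probability at least $1-\beta$,*

$$\|\hat K-K\|_\infty\lesssim\Phi+e^{m\sigma^2/r^2}\gamma(2+\gamma).$$

b. *Every $(\alpha,\beta)$-accurate estimator computed from $\tilde X$ has $\alpha\gtrsim\min\{1,\Phi\}$.*

c. *If the release of $\tilde X$ is $(\varepsilon,\delta)$-differentially private, then $\sigma^2\ge2\theta^2/(\varepsilon+1)$.*

Whenever the right side of (1) is at most one, we have $m\sigma^2\le r^2$ and $\gamma\le1$, so part a gives $O(\Phi+\gamma)$. This removes $\theta$, $d$ and $\tau_C$ from (1). It also removes $m$ from the term that is linear in $\sigma$.

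Part c is essentially due to Balle and Wang [2018]. It shows that the calibration $\sigma\propto1/\varepsilon$ in Proposition 3.7 of Qiao *et al.* [2023], which is valid for $\varepsilon<1$, does not extend to all budgets.

We can now compare the budgets needed for an error $\alpha$ below a small universal constant.

| Guarantee | Privacy budget |
|---|---|
| Bound (1), with $\tilde X$ private | needs $\varepsilon\gtrsim R^4(m+t)/\alpha^2$ |
| Any estimator from a private $\tilde X$ | needs $\varepsilon\gtrsim R^2t/\alpha^2+R^2\sqrt{mt}/\alpha$ |
| Randomized codes, for every $R\le\infty$ | $\varepsilon\asymp\min\{t/\alpha^2,\ t+m\ln(1/\alpha)\}$ suffices |

### 3.3 FedSC with Perturbed Factors and Other Interactive Algorithms

The second private variant of FedSC perturbs the factors over many rounds, so Definition 2.1 does not cover it. The next bound applies to any algorithm, even one run by a trusted server that sees all of $X$.

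**Theorem 3.4** (Lower bound for arbitrary algorithms). *Let $m_0=\min\{m,\lceil\varepsilon\rceil\}\le n/9$. Every $(\varepsilon,\delta)$-differentially private, $(\alpha,\beta)$-accurate algorithm has*

$$\alpha\gtrsim\min\{1,u\}\sqrt{\min\{1,\ln(n/m_0)/m_0\}}. \tag{5}$$

*In particular, if $m_0\le\sqrt n$ and $\beta\ge1/n$, then $\alpha\gtrsim\Psi(\varepsilon)/R$ and $\alpha\gtrsim\Psi(3\varepsilon)$.*

In this range, our protocol is optimal among all private algorithms when the bandwidth is comparable to the radius. For any radius, it matches their error up to a constant factor when given three times their budget.

## 4 Related Work

Kenthapadi *et al.* [2013], Stausholm [2021] and Li and Li [2023] estimate distances or similarities from private random projections. They protect small changes to a record, whereas we protect its replacement. Ghazi *et al.* [2024] study locally private statistics that are aggregated over pairs. Without privacy, Alon and Klartag [2017] determine, up to a constant factor, the number of bits needed to store approximate inner products; see Jain [2026] for very small errors. A constant factor in the number of bits leaves the exponent of the error open, and Theorem 3.1 fixes that exponent for the private problem.

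The components of our protocol are known. Step ② combines random Fourier features [Rahimi and Recht, 2007], their binary version [Raginsky and Lazebnik, 2009] and randomized response [Warner, 1965]. These already give the upper bound $\sqrt{t/\varepsilon}$. Step ③ uses subtractive dither [Schuchman, 1964] and the decoding of a difference from linear hashes [Körner and Marton, 1979]. It is close to the modulo quantizers of Davies *et al.* [2021] and Mayekar *et al.* [2020], and to the lattice codes for inner products of Ordentlich and Polyanskiy [2024]. The bias removed in Theorem 3.3a was identified asymptotically by El Karoui [2010]; see also Aishima [2026].

In the lower bounds, separating a packing by random anchor points follows Alon and Klartag [2017]. Theorem 3.4 combines anchors with the packing method of Hardt and Talwar [2010] and block nets in the style of Figiel and Johnson [1980]. The sign mixture in Theorem 3.3b is standard [Ingster and Suslina, 2003]. To our knowledge, the rate (2) and the three-scale argument for its optimality are new.

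## 5 Conclusion

We have determined the optimal entrywise error of one-round private reconstruction of the Gaussian kernel matrix, and shown that data perturbation does not attain it in general. The lower bounds also reveal a limit of the entrywise criterion: in one round, small error requires $\varepsilon\gtrsim\ln(n/\beta)$, which is weak privacy. Our constants are not optimized, and we report no experiments. The exact rate for interactive algorithms remains open when $R$ is large or $m_0$ is comparable to or larger than $n$.

## A Auxiliary lemmas

In all proofs, $r=1$, $\lambda=\sqrt{\min\{1,t/m\}}$ and $k=\lfloor n/2\rfloor\ge n/3$. Note that $e^t\ge2000$ and $n^2e^{-2t}=\beta^2$. In the lower bounds we may assume $\alpha>0$, since accuracy is preserved when $\alpha$ increases.

**Lemma A.1.** *Let $a_1,a_2\ge0$. If $|\langle w,g\rangle|\le a_1\|w\|$ and $|\|g\|^2-\mu|\le a_2$, then*

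$$\big|e^{-(\|w+g\|^2-\mu)_+/2}-e^{-\|w\|^2/2}\big|\le\min\{1,5(a_1+a_2)\}.$$

*Proof.* Both terms lie in $[0,1]$, so we may assume $a_1,a_2\le1$. Put $D=\|w\|^2$ and $\hat D=(\|w+g\|^2-\mu)_+$. Then $|\hat D-D|\le2a_1\sqrt D+a_2$, so

$$\min\{D,\hat D\}\ge D-2\sqrt D-1\ge D/2-3.$$

By the mean value theorem, the difference is at most $\frac12e^{3/2-D/4}(2a_1\sqrt D+a_2)$. Now use $\sqrt De^{-D/4}\le1$ and $e^{3/2}<5$. $\square$

**Lemma A.2.** *Let $\|x\|,\|x'\|\le s$, and let $U$ be uniform on the unit sphere of $\mathbb R^m$. With probability at least $\kappa=\frac18e^{-t/10}$,*

$$|\mathcal K(x,sU)-\mathcal K(x',sU)|\ge se^{-2s^2}\|x-x'\|\,\lambda/6.$$

*Moreover, $k\kappa\ge36\beta$.*

*Proof.* Write $U=g/\|g\|$ with $g$ standard Gaussian, and let $y=\sqrt{\min\{m,t\}/10}$. Cauchy–Schwarz applied to $\frac12=\mathbb E[\mathbf 1_{g_1\ge y}\,e^{yg_1-y^2/2}]$ gives $\mathbb P(g_1\ge y)\ge\frac14e^{-y^2}$. Independently, $\sum_{l\ge2}g_l^2\le2m$ with probability at least $\frac12$, by Markov's inequality. On both events $U_1\ge y/\sqrt{3m}\ge\lambda/6$.

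Assume $\|x\|\ge\|x'\|$. By rotation invariance, with probability at least $\kappa$,

$$\|x-sU\|^2-\|x'-sU\|^2\ge2s\langle x'-x,U\rangle\ge s\|x-x'\|\lambda/3.$$

Both squared distances lie in $[0,4s^2]$, where $e^{-D/2}$ has slope of magnitude at least $\frac12e^{-2s^2}$. This proves the first claim. For the second, $k\kappa\ge\beta e^{0.9t}/24\ge2000^{0.9}\beta/24\ge36\beta$. $\square$

**Lemma A.3.** *Suppose that $k$ independent fair bits are observed through independent channels. Let $o_i$ be one minus the total variation distance between the two output laws of channel $i$. Then any rule guesses all the bits with probability at most $\exp(-\frac12\sum_io_i)$.*

*Proof.* The posterior is a product, so the optimal rule treats the bits separately. It succeeds with probability $\prod_i(1-o_i/2)$. $\square$

We also use a volume bound: a maximal $\eta$-separated subset of a ball of radius $s$ in $\mathbb R^m$ has at least $(s/\eta)^m$ points.

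## B Proof for Theorem 3.1a

In the direct and hashed modes, the number whose floor defines $T$ is at least $4$. Hence $T$ is at least half of that number, and

$$h\sqrt m=\rho/T\le4C_0\omega\le1. \tag{6}$$

Also $z_i=\lfloor\sqrt m\,Ox_i/\rho+\zeta_i/T\rfloor$, so

$$\text{each coordinate of } z_i-\sqrt m\,Ox_i/\rho\text{ lies in }(-1,1). \tag{7}$$

**Size of the alphabet.** Encode an integer $y$ by a sign bit, $|y|$ ones and a zero. After padding, a vector in $\mathbb Z^I$ of $\ell_1$ norm at most $L$ takes $2|I|+L$ bits.

In the direct mode, (7) gives $\|z_i\|_1\le2m$. Thus $4m$ bits suffice, and the alphabet has size $A=(16T)^m$.

In the hashed mode, $A=T^m\prod_IL_I\le(2^7T)^m(20n^2J/\beta)^J$. If $J=1$, the last factor is at most $e^3n^2/\beta$. If $J\ge2$, then $b\ge t+\ln m$, so $20n^2J/\beta\le20e^{2b}\le e^{3b}$, and the last factor is at most $e^{3m}$. In both cases,

$$A\le(n^2/\beta)(2^7e^3T)^m.$$

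**Privacy.** Fix the seed. Each sign takes each value with probability in $[\frac14,\frac34]$, so the signs have likelihood ratio at most $3^\ell$. This settles the coarse mode.

Each letter is sent with probability at least $\beta/(5nA)$. The whole message therefore has likelihood ratio at most $3^\ell\cdot5nA/\beta$. Since $15\cdot2^7e^3\le C_0$, this is at most $(n/\beta)(C_0T)^m$ in the direct mode and $(n^3/\beta^2)(C_0T)^m$ in the hashed mode. By the choice of $T$, both are at most $e^\varepsilon$.

**Running time.** The server tests at most $2^{7|I|}\le2^{14b}=\operatorname{poly}(nm/\beta)$ candidates for each pair and block. The other steps are clearly polynomial.

**Decoding.** With probability at least $1-\beta/5$, no letter is replaced. The remaining events are defined in terms of the unreplaced letters. In the direct mode, every pair is then resolved correctly.

In the hashed mode, the true difference $(z_i-z_j)_I$ always satisfies the second condition in (3). A different vector $z$ can satisfy it only if $\langle a_I,z-(z_i-z_j)_I\rangle$ is within $2/L_I$ of an integer. The vector $a$ is independent of $z_i,z_j$, and its inner product with a nonzero integer vector is uniform modulo one. So this event has probability at most $4/L_I$. The probability that any false candidate is accepted is at most

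$$\frac{n^2}2\sum_I2^{7|I|}\frac4{L_I}\le\frac\beta5.$$

Next we claim that, with probability at least $1-\beta^2$, all pairs and blocks satisfy

$$\|(O(x_i-x_j))_I\|\le3\sqrt{|I|/m}\,\|x_i-x_j\|. \tag{8}$$

This is trivial if $J=1$. Otherwise we use Lemma 2.2 of Dasgupta and Gupta [2003]: for a uniform unit vector $U$, $|I|<m$ and $y>1$,

$$\mathbb P(\|U_I\|^2\ge y|I|/m)\le e^{|I|(1-y+\ln y)/2}.$$

For $y=9$ this is at most $e^{-2b}$, and $n^2me^{-2b}\le\beta^2$. The claim follows.

If $\|x_i-x_j\|\le\rho$, then (7) and (8) give $\|(z_i-z_j)_I\|_1\le2|I|+3|I|$. Hence every resolved pair is resolved correctly, and every unresolved pair has distance greater than $\rho$.

**Error on resolved pairs.** We have $h(q_i-q_j-\zeta_i+\zeta_j)=w+g$, where $w=O(x_i-x_j)$ and

$$g=h\operatorname{frac}(Ox_j/h+\zeta_j)-h\operatorname{frac}(Ox_i/h+\zeta_i).$$

Given $O$, the coordinates of $g$ are independent, centered, bounded by $h$ and of variance $h^2/6$. Consider the inequalities

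$$|\langle w,g\rangle|\le2\lambda h\sqrt m\,\|w\|,\qquad\big|\|g\|^2-mh^2/6\big|\le\lambda h^2m.$$

If $t\ge m$, they always hold. If $t<m$, each fails with probability at most $2e^{-2t}$, by Hoeffding's inequality. So they hold for all pairs with probability at least $1-2\beta^2$. By Lemma A.1 and (6), the error of (4) is then at most

$$15\lambda h\sqrt m\le60C_0\lambda\omega\le60C_0\Psi(\varepsilon).$$

**Error on unresolved pairs.** For $i\ne j$, the variables $8B_{il}B_{jl}$ are independent over $l$ and have mean

$$\mathbb E\cos\langle w_l,x_i-x_j\rangle=e^{-\|x_i-x_j\|^2/4}=\sqrt{K_{ij}}.$$

If $\ell\ge1$, Hoeffding's inequality gives $|G_{ij}-\sqrt{K_{ij}}|\le16\sqrt{t/\ell}$ for all pairs, with probability at least $1-\beta^2$. For an unresolved pair, $\sqrt{K_{ij}}$ lies in the clipping interval. Therefore

$$|\hat K_{ij}-K_{ij}|\le2e^{-\rho^2/4}\min\{1,16\sqrt{t/\ell}\},$$

where the minimum is read as $1$ if $\ell=0$. In the hashed mode this is at most $32v\lambda\le32\Psi(\varepsilon)$. In the coarse mode it is $\lesssim\min\{1,\sqrt{t/\varepsilon}\}\le4C_0\Psi(\varepsilon)$.

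The total failure probability is at most $2\beta/5+4\beta^2\le\beta$. $\square$

## C Proof for Theorem 3.1b

We first show that accuracy forces a typical message to identify its record within a large set of points. Privacy then forces the message laws of two fixed inputs to overlap in proportion to the size of that set. Accuracy, in turn, allows an average overlap of only $O(\beta/n)$.

**Reduction.** It suffices to prove

$$\alpha\gtrsim\lambda\omega \tag{9}$$

in every dimension. For $\varepsilon\ge m$, this is the claim. For $\varepsilon<m$, restrict the data to a subspace of dimension $\lceil\varepsilon\rceil$. In that dimension $u,v\ge1/e$, so (9) gives $\alpha\gtrsim\sqrt{\min\{1,t/\lceil\varepsilon\rceil\}}\gtrsim\Psi(\varepsilon)$.

Put $\eta=60\alpha/\lambda$. If $\eta>1/e$, then (9) holds. So assume $\eta\le1/e$, and let

$$s=\tfrac14\min\{R,\sqrt{\ln(1/\eta)}\}.$$

Then $\frac14\le s\le R/4$ and $e^{-8s^2}\ge\sqrt\eta$.

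**Three scales.** By the volume bound, we can choose finite sets $\mathcal P_j$ of size $N_j$, in balls centered at the origin, as follows.

- $\mathcal P_1$ is $6s$-separated in the ball of radius $R/2$, and $\min\{(R/(12s))^m,\ n^2/(648\beta)\}\le N_1\le k^2/(36\beta)$. To obtain it, keep at most $\lfloor k^2/(36\beta)\rfloor$ points of a maximal separated set.
- $\mathcal P_2$ is $1$-separated in the ball of radius $s$, and $N_2\ge s^m$.
- $\mathcal P_3$ is $\eta$-separated in the ball of radius $\frac14$, and $N_3\ge(4\eta)^{-m}$.

Let $N=N_1N_2N_3$. For $p=(p^1,p^2,p^3)\in\mathcal P_1\times\mathcal P_2\times\mathcal P_3$, write $x(p)=p^1+p^2+p^3$.

**Four distributions.** Call the first $k$ records *targets* and the next $k$ records *anchors*, written $y_1,\dots,y_k$. Any remaining record is zero. Under $\mu_1,\mu_2,\mu_3$, the targets are $x(p_i)$ for independent uniform triples $p_i$. The $U_i$ below are independent uniform unit vectors.

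- Under $\mu_1$, the anchors list, with repetitions if needed, an independent uniformly random subset $S\subseteq\mathcal P_1$ of size $\min\{k,N_1\}$.
- Under $\mu_2$, $y_i=p_i^1+2sU_i$.
- Under $\mu_3$, $y_i=p_i^1+p_i^2+U_i/4$.
- Under $\mu_4$, the targets are independent and uniform on $\{0,\mathbf e\}$, and all anchors are zero.

All these points have norm at most $R$. Given the seed, let $\beta_j$ be the failure probability under $\mu_j$. Each $\beta_j$ has mean at most $\beta$, so we can fix a seed with

$$\beta_1+\beta_2+\beta_3+\beta_4\le4\beta. \tag{10}$$

The pairs $(p_i,M_i)$, $i\le k$, are now independent, and their laws are the same under $\mu_1,\mu_2,\mu_3$.

For a fixed $j\in\{1,2,3\}$, use fresh randomness to draw $\tilde p_i$ from the conditional law of $p_i$ given $M_i$ and $p_i^1,\dots,p_i^{j-1}$. Define

$$\pi_{ij}=\mathbb P(\tilde p_i^j\ne p_i^j),\qquad\bar\pi_j=\frac1k\sum_{i\le k}\pi_{ij}.$$

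**Lemma C.1.** $\bar\pi_1+\bar\pi_2+\bar\pi_3\le\frac14$.

*Proof.* Under $\mu_j$, the anchors and their messages depend on the targets only through the first $j-1$ components of the triples. Replacing every $p_i$ by $\tilde p_i$, while keeping the anchors and all messages, therefore preserves the joint law of data and messages. With probability at least $1-2\beta_j$, the same output is within $\alpha$ of both kernel matrices. Thus

$$\mathbb P\big(\text{the replacement changes some entry of }K\text{ by more than }2\alpha\big)\le2\beta_j. \tag{11}$$

Recall that $2\alpha=\eta\lambda/30$.

*The scales $j=2,3$.* Condition on all the triples $p_i,\tilde p_i$, which are independent of the $U_i$. Suppose that $\tilde p_i^j\ne p_i^j$.

For $j=3$, the points $x(p_i)$ and $x(\tilde p_i)$ are within $\frac14$ of $p_i^1+p_i^2$ and at least $\eta$ apart. By Lemma A.2, with probability at least $\kappa$ their similarities to $y_i$ differ by at least $e^{-1/8}\eta\lambda/24>2\alpha$.

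For $j=2$, the two points are within $2s$ of $p_i^1$ and at least $\frac12$ apart. With probability at least $\kappa$, the difference is at least $se^{-8s^2}\lambda/6\ge\sqrt\eta\,\lambda/24>2\alpha$.

By (11), independence over $i$ and concavity of $1-e^{-y}$,

$$2\beta_j\ge1-\prod_i(1-\kappa\pi_{ij})\ge1-e^{-k\kappa\bar\pi_j}\ge\bar\pi_j(1-e^{-36\beta}).$$

*The scale $j=1$.* Let $E_i$ be the event that $p_i^1\in S$ and $\tilde p_i^1\ne p_i^1$. On $E_i$, the anchor located at $p_i^1$ is within $2s$ of $x(p_i)$ and at least $4s$ from $x(\tilde p_i)$. The corresponding entry changes by at least

$$e^{-2s^2}(1-e^{-6s^2})\ge\eta^{1/8}(1-e^{-3/8})>2\alpha.$$

Given $S$, the events $E_i$ are independent. Put $W=\sum_i\mathbb P(E_i\mid S)$ and

$$\Lambda=k|S|/N_1=\min\{k,k^2/N_1\}\ge36\beta.$$

Then $0\le W\le\Lambda$ and $\mathbb EW=\Lambda\bar\pi_1$. By (11) and concavity,

$$2\beta_1\ge\mathbb E(1-e^{-W})\ge\frac{\mathbb EW}{\Lambda}(1-e^{-\Lambda})\ge\bar\pi_1(1-e^{-36\beta}).$$

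Finally, $1-e^{-36\beta}\ge32\beta$. Summing the three inequalities and using (10) proves the lemma. $\square$

**Lemma C.2.** $N\le120\,\beta e^\varepsilon/n$.

*Proof.* The most probable value of $p_i^j$, given $M_i$ and the earlier components, is wrong with probability at most $\pi_{ij}$. Applying these three predictors in turn gives a function $f_i$ with

$$\mathbb P(f_i(M_i)\ne p_i)\le\pi_i:=\pi_{i1}+\pi_{i2}+\pi_{i3}.$$

The sets $S_p=f_i^{-1}(p)$ are disjoint, and $\sum_pQ_i(S_p\mid x(p))\ge N(1-\pi_i)$.

Let $o_i$ be one minus the total variation distance between $Q_i(\cdot\mid0)$ and $Q_i(\cdot\mid\mathbf e)$. There is an event $F$ with $o_i=Q_i(F\mid0)+Q_i(F^c\mid\mathbf e)$. Applying privacy to $F\cap S_p$ and $F^c\cap S_p$ for each $p$, we get

$$o_i\ge\sum_pe^{-\varepsilon}\big(Q_i(S_p\mid x(p))-2\delta\big)\ge e^{-\varepsilon}N\big(\tfrac12-\pi_i\big).$$

By Lemma C.1, $\sum_io_i\ge kNe^{-\varepsilon}/4$.

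Under $\mu_4$, an accurate output determines all the targets, because $1-e^{-1/2}>2\alpha$. Lemma A.3 and (10) give $1-4\beta\le\exp(-kNe^{-\varepsilon}/8)$. Hence $kNe^{-\varepsilon}/8\le5\beta$, and the lemma follows from $k\ge n/3$. $\square$

**Derivation of the main result.** Note that $v/u=(n^2/\beta)^{1/m}\ge1$. Lemma C.2 and the sizes of the three sets give

$$\frac{120}u\ge N^{1/m}\ge\frac{\min\{R,\ sv/u\}}{4\cdot648\,\eta}.$$

Therefore

$$\eta\gtrsim\min\{Ru,sv\}\ge\tfrac14\min\big\{Ru,\ v\sqrt{\ln(1/\eta)}\big\}. \tag{12}$$

If $\eta^2<v$, then $e+1/v\le2\eta^{-2}\le\eta^{-3}$, so (12) gives $\eta\gtrsim\omega$. Otherwise we use the following consequence of $\ln(e+y)\le1+y$:

$$v\sqrt{\ln(e+1/v)}\le\sqrt{2v}\qquad(0<v\le1). \tag{13}$$

When $v\le\eta^2$, it gives $\omega\le\sqrt2\,\eta$. In both cases $\alpha=\eta\lambda/60\gtrsim\lambda\omega$, which is (9). $\square$

## D Proof for Theorem 3.3

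**Part a.** For $i\ne j$, write $\tilde x_i-\tilde x_j=w+g$, with $w=x_i-x_j$ and $g\sim\mathcal N(0,2\sigma^2I_m)$. We use the Gaussian tail bound and the inequality $\mathbb P(|\chi_m^2-m|>2\sqrt{my}+2y)\le2e^{-y}$ of Laurent and Massart [2000], with $y=2t$. With probability at least $1-2\beta^2$, all pairs satisfy

$$|\langle w,g\rangle|\le\sigma\sqrt{8t}\,\|w\|,\qquad\big|\|g\|^2-2m\sigma^2\big|\le4\sigma^2(\sqrt{2mt}+2t).$$

Lemma A.1 with $\mu=2m\sigma^2$, together with $\min\{1,\sigma^2t\}\le\sigma\sqrt t$, gives

$$\big|\min\{1,e^{m\sigma^2}\mathcal K(\tilde x_i,\tilde x_j)\}-K_{ij}\big|\lesssim\Phi.$$

The vectors $\phi(\tilde x_i)$ have unit norm, so $|(C^T\mathcal K(Z,Z)C)_{ij}-\mathcal K(\tilde x_i,\tilde x_j)|\le\gamma(2+\gamma)$. The claim follows because $\min\{1,\cdot\}$ is $1$-Lipschitz.

**Part b.** Let $\nu_0,\nu_1$ be laws on the unit ball, each supported on a sphere about the origin. Suppose that their similarities to the origin differ by $\Delta$. Suppose also that, after the noise is added, the Kullback–Leibler divergence of $\nu_1$ from $\nu_0$ is at most $t/2$.

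Draw each of $k$ records from $\nu_0$ or $\nu_1$ according to an independent fair bit, and put the other records at zero. By Lemma 2.6 of Tsybakov [2009], each overlap $o_i$ is at least $\frac12e^{-\mathrm{KL}}\ge\frac12e^{-t/2}$. If $2\alpha<\Delta$, an accurate output reveals all the bits, and Lemma A.3 gives

$$1-\beta\le\exp(-ke^{-t/2}/4)\le\exp(-\beta e^{t/2}/12)\le e^{-3\beta}.$$

This is false, so $\alpha\ge\Delta/2$. We apply this twice.

First, take point masses at $\mathbf e$ and $(1-s)\mathbf e$, with $s=\min\{\frac12,\sigma\sqrt t\}$. The divergence is $s^2/(2\sigma^2)\le t/2$, and $\Delta\gtrsim s$.

Second, let $\nu_0$ be the point mass at zero and let $\nu_1$ be uniform on $\{\pm s/\sqrt m\}^m$, with $s^2=\min\{1,\sigma^2\sqrt{mt}\}$. Then $\Delta\gtrsim s^2$, and

$$\mathrm{KL}\le\ln(1+\chi^2)=m\ln\cosh\frac{s^2}{m\sigma^2}\le\frac{s^4}{2m\sigma^4}\le\frac t2.$$

The two choices together give $\alpha\gtrsim\min\{1,\Phi\}$.

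**Part c.** The event $\langle\tilde x_1,\mathbf e\rangle\ge\theta$ has probability $\frac12$ when $x_1=\theta\mathbf e$. It has probability at most $\frac12e^{-2\theta^2/\sigma^2}$ when $x_1=-\theta\mathbf e$. Privacy with $\delta\le\frac14$ therefore gives $2\theta^2/\sigma^2\le\varepsilon+\ln2$. For unbounded data this applies to every finite radius, so no finite $\sigma$ is private. $\square$

## E Proof for Theorem 3.4

**Anchors.** Restrict the data to the unit ball of $\mathbb R^{m_0}$. Let $b=\min\{m_0,\lfloor\log_3(k/m_0)\rfloor\}\ge1$, and split the coordinates into $J=\lceil m_0/b\rceil$ blocks of size at most $b$. Then

$$1/J\gtrsim\min\{1,\ln(n/m_0)/m_0\}.$$

The unit sphere of each block has a $1$-net of at most $3^b$ points. Use these points as anchors; there are at most $m_03^b\le k$ of them.

Let $x,x'$ lie in the unit ball, with $\|x\|\ge\|x'\|$. Some block of $x'-x$ has norm at least $\|x-x'\|/\sqrt J$. Hence some anchor $y$ satisfies $\langle x'-x,y\rangle\ge\|x-x'\|/(2\sqrt J)$. As in Lemma A.2,

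$$|\mathcal K(x,y)-\mathcal K(x',y)|\ge\frac{e^{-2}\|x-x'\|}{2\sqrt J}\ge\frac{\|x-x'\|}{15\sqrt J}. \tag{14}$$

**Packing.** Put $\eta=31\alpha\sqrt J$. If $\eta>\frac12$, then (5) holds. Otherwise take a maximal $\eta$-separated subset $\mathcal P$ of the unit ball that contains zero. Its size satisfies $N\ge\eta^{-m_0}\ge2$.

Let $X^0$ consist of the anchors and zeros, with its first $k$ records equal to zero. For $i\le k$ and $p\in\mathcal P\setminus\{0\}$, obtain $X^{i,p}$ by moving record $i$ to $p$. By (14), the kernel matrices of these data sets, including $X^0$, are pairwise more than $2\alpha$ apart. Their sets of accurate outputs are therefore disjoint.

By privacy, on input $X^0$ the output is accurate for $X^{i,p}$ with probability at least $e^{-\varepsilon}(1-\beta-\delta)\ge e^{-\varepsilon}/2$. Consequently,

$$\beta\ge k(N-1)e^{-\varepsilon}/2\ge n\eta^{-m_0}e^{-\varepsilon}/12,$$

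so $\eta\ge\frac1{12}(ne^{-\varepsilon}/\beta)^{1/m_0}$. This equals $u/12$ if $m_0=m$. Otherwise $m_0\ge\varepsilon$, and it is at least $1/(12e)$. This proves (5).

**Comparison with $\Psi$.** If $m_0\le\sqrt n$ and $\beta\ge1/n$, then $\ln(n/m_0)\ge t/4$. So (5) gives

$$\alpha\gtrsim\min\{1,u\}\sqrt{\min\{1,t/\min\{m,\varepsilon\}\}}.$$

Since $\omega\le R\min\{1,u\}$, we get $\alpha\gtrsim\Psi(\varepsilon)/R$.

Finally, $v(3\varepsilon)\le u(\varepsilon)^3$, so (13) gives $\omega(3\varepsilon)\le\sqrt2\min\{1,u(\varepsilon)\}$. The square root in (2) does not increase with the budget. Therefore $\alpha\gtrsim\Psi(3\varepsilon)$. $\square$
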